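\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand\sv{\mathbf{s}}
\newcommand\hv{\mathbf{h}}
\newcommand\cv{\mathbf{c}}
\newcommand\uv{\mathbf{u}}
\newcommand\xv{\mathbf{x}}
\newcommand\av[1]{\langle #1\rangle}
\newcommand\Nall{N_{\mathrm{all}}}
\newcommand\Nstat{N_{\mathrm{stat}}}

\title{Tight Bounds for Adaptive Online Boosting in Multi-label Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the number of labels affects adaptive online boosting for multi-label ranking. Suppose that $m\le k/2$ of $k$ labels are relevant and that the weak learners have edge $\gamma$. We show that the algorithm Ada.OLMR of Jung and Tewari needs
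$\Theta\big(\frac1\gamma\ln\frac1\epsilon+\frac{\ln(1+k\gamma)}{\gamma^3k^2\epsilon^2}\big)$
weak learners to guarantee rank loss $\epsilon$. On runs where the booster's weights converge, the second term shrinks by a factor of order $\min\{1,(k\epsilon/m)^{2/3}\}$, and by no more. Both results hold when $\epsilon$ is at least of order $1/k$ and $\epsilon$, $\gamma m$ are below absolute constants. Thus the loss falls exponentially in the number of learners $N$ when labels are plentiful, while for balanced label sets it falls as $N^{-3/4}$ on stationary runs and as $N^{-1/2}$ in general. We also show that the published loss bound for Ada.OLMR is incorrect, and we determine the missing factor.
\end{abstract}

\section{INTRODUCTION}

\textit{Multi-label ranking} (MLR) asks a learner to order $k$ labels so that the relevant ones come first. Its usual measure of error is the \textit{rank loss}, the fraction of relevant--irrelevant pairs that are out of order. The number of labels ranges from a handful to many thousands, so it matters how a guarantee depends on $k$.

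\textit{Online boosting} builds a ranker by adding the votes of weak learners that are trained on a stream. \citet{jt} gave two algorithms of this kind. OnlineBMR must be told the edge $\gamma$ of its learners, and it reaches rank loss $\epsilon$ with about $\gamma^{-2}\ln\frac1\epsilon$ of them. Ada.OLMR learns its voting weights by gradient descent on a pairwise logistic loss. It needs no edge parameter and was much faster in their experiments.

The theory of adaptive online boosters begins with \citet{bkl}, whose binary algorithm uses $O(1/(\gamma^2\epsilon))$ learners. For the multi-class 0-1 loss, \citet{jgt} obtained $O(k/(\gamma^2\epsilon))$, and \citet{foster} reduced the dependence on $k$ to a logarithmic one with a different surrogate. For Ada.OLMR, \citet[Theorem 5]{jt} state a bound that gives $O(1/(\gamma\epsilon))$ learners for every $k$, and \citet{topk} state one with the same dependence on the edges under partial feedback. As we explain below, the first of these statements is false in general. Further afield, \citet{tel12,tel13} proves data-dependent rates for batch binary boosting with the logistic loss, and \citet{nr} replace the binary ensemble by one learner with a stronger regret guarantee. None of these bounds improves as labels are added.

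In this paper, we ask whether additional labels help Ada.OLMR or hurt it. The question arises from the way \citet{jt} encode weak predictions. Each prediction is a distribution over the labels, so all pairs compete for one unit of votes. Raising a single relevant label can repair many pairs, whereas raising a single irrelevant label can spoil only about a $1/k$ fraction of them. We work out what this constraint is worth. With $m\le k/2$ relevant labels and
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\ln(1+k\gamma)}{\gamma},
\end{equation}
the answer is given in Table \ref{tab}. A run is called \textit{stationary} if the voting weights converge.

\begin{table}[h]
\caption{Number of Learners that Ada.OLMR Needs, up to Constants (in the Range of Theorem \ref{thm:lower})}\label{tab}
\begin{center}
\begin{tabular}{lcc}
\toprule
target loss & arbitrary runs & stationary runs\\
\midrule
$\epsilon\ge 1/(k\gamma)$ & $\gamma^{-1}\ln(1/\epsilon)$ & $\gamma^{-1}\ln(1/\epsilon)$\\
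$m/k\le\epsilon\le 1/(k\gamma)$ & $\kappa\gamma^{-2}(k\epsilon)^{-2}$ & $\kappa\gamma^{-2}(k\epsilon)^{-2}$\\
$1/k\le\epsilon\le m/k$ & $\kappa\gamma^{-2}(k\epsilon)^{-2}$ & $\kappa\gamma^{-2}m^{-2/3}(k\epsilon)^{-4/3}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

In the first row, the adaptive algorithm beats the guarantee of OnlineBMR by a factor $1/\gamma$. This is consistent with the lower bound of \citet{jt}, which treats $k$ as a constant. The second row shows that the exponential decay stops at loss $1/(k\gamma)$. The third row appears only when several labels are relevant, and there a changing environment costs a polynomial factor.

Section \ref{sec:prelim} recalls the setting. We prove the upper bounds in Sections \ref{sec:all} and \ref{sec:stat}. Section \ref{sec:tight} gives the matching lower bounds and the corrected form of the published bound.

\section{PRELIMINARIES}\label{sec:prelim}

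At time $t$ the booster sees an instance $\xv_t$, outputs a score vector in $\mathbb R^k$, and then observes the set $Y_t\subset[k]$ of relevant labels. We assume $m\le|Y_t|\le k/2$ throughout, where $m\ge1$. A \textit{pair} is an element $(l,r)$ of $Y_t\times Y_t^c$, and its \textit{margin} under the scores $\sv$ is $\sv[l]-\sv[r]$. The rank loss is the fraction of pairs with negative margin, with zero margins counted as one half. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if both directions hold. We also write $x_-:=\max(-x,0)$.

\subsection{Online Weak Learners}

Each of $N$ weak learners predicts a distribution $\hv^i_t$ over $[k]$. It then receives an importance weight $w_t\in[0,1]$ and a cost vector $\cv_t$ with minimum $0$ and maximum $1$, in which no relevant label costs more than an irrelevant one. The baseline $\uv^Y_\gamma$ is the distribution that is constant on $Y$ and on $Y^c$, and larger by $\gamma$ on $Y$. It exists when $\gamma|Y|\le1$, which we assume.

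\begin{definition}{\bf(OnlineWLC; \citealp{jt})}\label{def:wlc}
A learner has edge $\gamma$ and excess loss $S$ on a sequence of examples if, for all weights and cost vectors and every $T$,
\[
\sum_{t=1}^Tw_t\,\cv_t\cdot(\hv_t-\uv^{Y_t}_\gamma)\le S.
\]
\end{definition}

The original definition allows a failure probability $\delta$. Our upper bounds are deterministic consequences of the inequality, so Theorem \ref{thm:all} then holds with probability $1-N\delta$. The learners in our lower bounds never fail.

\subsection{The Adaptive Algorithm}

Let $\varphi(x):=\ln(1+e^{-x})$ and $\omega(x):=-\varphi'(x)=1/(1+e^x)$. The surrogate $L^Y(\sv)$ is the average of $\varphi(\sv[l]-\sv[r])$ over the pairs. Expert $i$ predicts $\sv^i_t:=\sum_{j\le i}\alpha^j_t\hv^j_t$. Ada.OLMR consists of three rules.
\begin{enumerate}
\item It follows expert $i\in[N]$ with probability proportional to $e^{-M_i}$, where $M_i$ is the cumulative rank loss of that expert so far.
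\item It gives learner $i$ the cost $\nabla L^{Y_t}(\sv^{i-1}_t)$. The entries of this vector span at most $2$. To fit Definition \ref{def:wlc}, we write half of it as $w_t\cv_t$ plus a constant vector.
\item It starts from $\alpha^i_1=0$ and sets $\alpha^i_{t+1}=\Pi(\alpha^i_t-{f^i_t}'(\alpha^i_t)/\sqrt t)$. Here $f^i_t(\alpha):=L^{Y_t}(\sv^{i-1}_t+\alpha\hv^i_t)$, and $\Pi$ is the projection onto $[-2,2]$.
\end{enumerate}

Fix $T$, and let $\av{\cdot}$ average over $t\le T$ and over the pairs of round $t$. Put $d_i:=\sv^i_t[l]-\sv^i_t[r]$ and $b_i:=\hv^i_t[l]-\hv^i_t[r]$, so that $d_i=d_{i-1}+\alpha^i_tb_i$. We will follow the quantities
\[
R_i:=\av{\varphi(d_i)},\qquad W_i:=\av{\omega(d_i)},\qquad G_i:=\av{\omega(d_{i-1})b_i}.
\]
The \textit{empirical edge} of learner $i$ is $\gamma_i:=G_i/W_{i-1}$, and Definition \ref{def:wlc} gives
\begin{equation}\label{eq:edge}
G_i\ge\gamma W_{i-1}-2S/T.
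\end{equation}

Let $\mathcal E_T$ be the booster's average rank loss, where each round is averaged over the draw of the expert. By the Azuma--Hoeffding inequality, the realized average is within $O(\sqrt{\ln(2/\delta)/T})$ of $\mathcal E_T$ with probability $1-\delta$. We use two standard results. Since $|{f^i_t}'|\le1$, the regret bound of \citet[Theorem 1]{zink} gives
\begin{equation}\label{eq:ogd}
R_i\le\av{\varphi(d_{i-1}+\alpha b_i)}+9/\sqrt T\qquad\text{for all }\alpha\in[-2,2].
\end{equation}
The Hedge bound of \citet[Theorem 2]{fs} gives $T\mathcal E_T\le(\min_iM_i+\ln N)/(1-e^{-1})$. Since $\omega\ge\frac12$ on $(-\infty,0]$, and since $4W_0=2$, it follows that
\begin{equation}\label{eq:hedge}
\mathcal E_T\le4\min_{0\le i\le N}W_i+\frac{2\ln N}{T}.
\end{equation}

\begin{definition}{\bf(Number of Learners)}
An infinite run of Ada.OLMR is admissible if every learner has edge $\gamma$ and some finite excess loss. It is stationary if every $\alpha^i_t$ converges as $t\to\infty$. We let $\Nall(\epsilon)$ be the least positive integer such that every admissible run with at least that many learners has $\limsup_T\mathcal E_T\le\epsilon$. We define $\Nstat(\epsilon)$ in the same way for admissible stationary runs.
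\end{definition}

For example, cycling through a data set with fixed nontrivial weak hypotheses gives a stationary run, whose limit is batch boosting with line search (Appendix \ref{app:script}).

\section{LOSS BOUNDS FOR THE ADAPTIVE ALGORITHM}

Following \citet{bkl}, we show that the surrogate drops with every learner for as long as the rank loss is large. The count of learners then depends on how large each drop is and on how much surrogate loss is left to remove. The number of labels enters both.

\subsection{Arbitrary Runs}\label{sec:all}

\paragraph{Progress of One Learner} A prediction has total mass one, and at least $k/2$ labels are irrelevant. Hence
\begin{equation}\label{eq:budget}
\av{\hv^i_t[r]}\le2/k.
\end{equation}
For $|y|\le1$ we have $\varphi(x+y)-\varphi(x)\le\omega(x)(e^{-y}-1)\le\omega(x)(y^2-y)$. We also have $b_i^2\le1$ and $b_i^2\le\hv^i_t[l]+\hv^i_t[r]=b_i+2\hv^i_t[r]$. Thus (\ref{eq:ogd}) and (\ref{eq:budget}) give, for $|\alpha|\le1$,
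\begin{equation}\label{eq:step}
R_{i-1}-R_i\ge\alpha G_i-\alpha^2\min\{W_{i-1},\,G_i+4/k\}-9/\sqrt T.
\end{equation}
Put $\xi:=9/\sqrt T+S/T$. Substituting (\ref{eq:edge}), we obtain
\begin{align}
R_{i-1}-R_i&\ge\frac{\alpha\gamma}2W_{i-1}-\frac{4\alpha^2}k-\xi\qquad(0\le\alpha\le\tfrac12),\label{eq:stepA}\\
R_{i-1}-R_i&\ge\frac{\gamma^2}4W_{i-1}-\xi,\label{eq:stepB}
\end{align}
where (\ref{eq:stepB}) uses $\alpha=\gamma/2$.

\paragraph{Large Negative Margins} If $R_i$ were comparable to $W_i$, these inequalities would give exponential decay. The two differ because of pairs with very negative margins. By (\ref{eq:budget}), votes for irrelevant labels create such margins slowly. A negative weight on a vote for a relevant label could create them quickly, but the update rule prevents this on average.

\begin{lemma}\label{lem:fast}
If every learner has edge $\gamma$ and excess loss $S$, then $R_i\le e^{-\gamma i/8}+i(12/k+\xi)$ for all $i\le N$.
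\end{lemma}

\begin{proof}
Fix $i$ and write $\alpha_t:=\alpha^i_t$ and $g_t:={f^i_t}'(\alpha_t)$. The function $\Psi(\alpha):=\frac12(\alpha_-)^2$ has a $1$-Lipschitz derivative, is not increased by $\Pi$, and takes values in $[0,2]$ on $[-2,2]$. Therefore
\[
\Psi(\alpha_{t+1})\le\Psi(\alpha_t)+\frac{(\alpha_t)_-\,g_t}{\sqrt t}+\frac1{2t}.
\]
Multiplying by $\sqrt t$ and summing by parts gives $-\sum_t(\alpha_t)_-g_t\le3\sqrt T$. Since $-g_t$ is the average of $\omega(d_i)b_i$ over the pairs of round $t$, this says
\begin{equation}\label{eq:neg}
\av{(\alpha_t)_-\,\omega(d_i)b_i}\le3/\sqrt T.
\end{equation}

Let $H_i:=\av{(d_i)_-}$. The difference $(d_i)_--(d_{i-1})_-$ is at most $0$ if $d_i\ge0$. If $d_i<0$, it is at most $-\alpha_tb_i$, and $2\omega(d_i)\ge1$. In both cases it is at most
\[
2\hv^i_t[r]+2(\alpha_t)_-\,\omega(d_i)\hv^i_t[l]\le6\hv^i_t[r]+2(\alpha_t)_-\,\omega(d_i)b_i.
\]
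By (\ref{eq:budget}) and (\ref{eq:neg}), we get $H_i\le i(12/k+\xi)$.

Finally, $\varphi(x)=x_-+\ln(1+e^{-|x|})\le x_-+2\omega(x)$, so $2W_i\ge R_i-H_i$. Taking $\alpha=\frac12$ in (\ref{eq:stepA}) yields
\[
R_i\le\Big(1-\frac\gamma8\Big)R_{i-1}+\frac\gamma8H_{i-1}+\frac1k+\xi,
\]
and the lemma follows by induction from $R_0=\ln2$.
\end{proof}

This is the source of the quantity (\ref{eq:kappa}). Note that $\kappa\ge1$, and that for $i_0:=\lceil8\kappa\rceil$,
\begin{equation}\label{eq:i0}
e^{-\gamma i_0/8}+\frac{12i_0}k\le\frac1{1+k\gamma}+\frac{12i_0}k\lesssim\frac\kappa k.
\end{equation}

\begin{theorem}{\bf(Ada.OLMR, Arbitrary Runs)}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $\epsilon\le\frac12$, put $\Delta:=\gamma\epsilon\min\{1,\gamma(1+k\epsilon)\}$, and suppose that every learner has edge $\gamma$ and excess loss $S$. Then $\mathcal E_T\le\epsilon$ whenever
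\[
N\ge C\Big(\frac1\gamma\ln\frac1\epsilon+\frac{\kappa}{\gamma^2\,k\epsilon\,(1+k\epsilon)}\Big)
\quad\text{and}\quad
T\ge C\Big(\frac1{\Delta^2}+\frac S\Delta+\frac{\ln N}\epsilon\Big).
\]
\end{theorem}

\begin{proof}
Suppose $\mathcal E_T>\epsilon$. By (\ref{eq:hedge}), $W_i>\epsilon/8$ for all $i$. Apply (\ref{eq:stepA}) with $\alpha=\min\{\frac12,k\gamma\epsilon/128\}$, and also (\ref{eq:stepB}). For an absolute constant $c>0$ they give
\[
R_{i-1}-R_i\ge\frac{\gamma\epsilon}{32}\max\{\alpha,\gamma\}-\xi\ge2c\Delta-\xi.
\]
The condition on $T$ ensures $\xi\le c\Delta$, so every learner lowers the surrogate by at least $c\Delta$. As $R_N\ge0$, Lemma \ref{lem:fast} shows that for every integer $n\ge0$,
\[
N\le2n+\frac{e^{-\gamma n/8}+12n/k}{c\Delta}.
\]
If $k\gamma\epsilon\ge1$, then $\Delta=\gamma\epsilon\ge1/k$, and $n=\lceil\frac8\gamma\ln\frac1\epsilon\rceil$ gives $N\lesssim\frac1\gamma\ln\frac1\epsilon$. Otherwise $\Delta\asymp\gamma^2\epsilon(1+k\epsilon)$ and $k\Delta\le1$. Then $n=i_0$ and (\ref{eq:i0}) give $N\lesssim\kappa/(k\Delta)$. Either conclusion contradicts the condition on $N$ when $C$ is large.
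\end{proof}

\subsection{Stationary Runs}\label{sec:stat}

The booster is slow when it chooses small weights, and it does so when the votes keep pushing heavily weighted pairs back and forth. On a stationary run all limiting weights are positive, so scores can only rise as learners are added. Pushing pairs back and forth then uses up votes. The next lemma measures this by sorting the labels and setting aside the $a$ lowest relevant and the $a$ highest irrelevant ones.

\begin{lemma}\label{lem:corner}
Let $\sv(A)$, $0\le A\le A''$, be a piecewise linear path with $\sv(0)=\mathbf 0$ whose derivative $\hv(A)$ is a distribution over $[k]$. Fix $Y$ with $m\le|Y|\le k/2$. Let $d(A)$ be the margin of a pair, and let $\av\cdot$ average over the pairs. For all $a>0$ and $A'\in[0,A'']$,
\[
\int_{A'}^{A''}\av{\omega(d)\,\hv[l]}\,dA\le\frac1a\int_{A'}^{A''}\av{\omega(d)}\,dA+\av{\varphi(d(A'))}+\frac{2a^2A''}{m^2k}.
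\]
\end{lemma}

\begin{proof}
Let $y_1\le y_2\le\cdots$ be the sorted relevant scores and $z_1\ge z_2\ge\cdots$ the sorted irrelevant scores. These are nondecreasing piecewise linear functions of $A$, and $\sum_pdy_p+\sum_qdz_q=dA$. The matrix $\omega_{pq}:=\omega(y_p-z_q)$ is nonincreasing in both indices. If $\Omega$ denotes the sum of its entries, row $p$ therefore sums to at most $\Omega/p$, and column $q$ to at most $\Omega/q$.

The left side times $|Y||Y^c|$ equals $\sum_{p,q}\int\omega_{pq}\,dy_p$, which we split into three parts. The terms with $p>a$ contribute at most $\frac1a\int\Omega\sum_pdy_p$. For $p\le a<q$, integrating the derivative of $\varphi(y_p-z_q)$ gives
\[
\int\omega_{pq}\,dy_p\le\int\omega_{pq}\,dz_q+\varphi\big(y_p(A')-z_q(A')\big).
\]
These terms contribute at most $\frac1a\int\Omega\sum_qdz_q+|Y||Y^c|\av{\varphi(d(A'))}$. The terms with $p,q\le a$ contribute at most $a\sum_{p\le a}y_p(A'')$. This is at most $a^2A''/|Y|$, because these are the lowest of $|Y|$ nonnegative scores whose sum is at most $A''$. Adding the parts and dividing by $|Y||Y^c|\ge mk/2$ proves the lemma.
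\end{proof}

\begin{theorem}{\bf(Ada.OLMR, Stationary Runs)}\label{thm:stat}
If $k\epsilon\le m$, then
\[
\Nstat(\epsilon)\lesssim\frac{\kappa}{\gamma^2\,m^{2/3}\,(k\epsilon)^{4/3}}.
\]
\end{theorem}

\begin{proof}
Take an admissible stationary run with $\limsup_T\mathcal E_T>\epsilon$, and let $\alpha_i:=\lim_t\alpha^i_t$. Choose a sequence of horizons along which $\mathcal E_T$ tends to its upper limit and the empirical law of $(Y_t,\hv^1_t,\dots,\hv^N_t)$ converges. This is possible by compactness. From now on $\av\cdot$, $R_i$, $W_i$ and $G_i$ refer to the limiting law and weights.

By (\ref{eq:hedge}) and (\ref{eq:edge}), $W_i>\epsilon/4$ and $G_i\ge\gamma W_{i-1}$. By (\ref{eq:ogd}), $\alpha_i$ minimizes $F_i(\alpha):=\av{\varphi(d_{i-1}+\alpha b_i)}$ over $[-2,2]$. Since $F_i'(0)=-G_i<0$, we have $\alpha_i>0$. We may assume $N>i_0$, since the claimed bound is at least $\kappa$. Lemma \ref{lem:fast} and (\ref{eq:i0}) give $R_{i_0}\le\rho$ for some $\rho\asymp\kappa/k$.

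We first bound the sum of the weights. As $|\varphi'''|\le\varphi''$ and $|b_i|\le1$, the function $F_i''$ changes by a factor of at most $e$ over a distance of $1$. Using $F_i'(\alpha_i)\le0$, we find
\[
-F_i'(\alpha_i/2)\ge\int_{\alpha_i/2}^{\alpha_i}F_i''\ge\frac1e\int_0^{\alpha_i/2}F_i''=\frac{G_i+F_i'(\alpha_i/2)}e.
\]
Thus $-F_i'(\alpha_i/2)\ge G_i/4$, and convexity gives
\begin{equation}\label{eq:drop}
R_{i-1}-R_i\ge\alpha_iG_i/8\ge\gamma\alpha_iW_{i-1}/8.
\end{equation}
Put $A_i:=\alpha_1+\dots+\alpha_i$, and interpolate the scores linearly so that $\hv(A)=\hv^i$ on $(A_{i-1},A_i)$. Within one step, $\omega(d)$ changes by a factor of at most $e^2$. Summing (\ref{eq:drop}) over $i>i_0$ therefore gives
\begin{equation}\label{eq:clock}
\int_{A_{i_0}}^{A_N}\av{\omega(d)}\,dA\le\frac{8e^2\rho}\gamma,
\qquad
A_N\le2i_0+\frac{32\rho}{\gamma\epsilon}\lesssim\frac\rho{\gamma\epsilon}.
\end{equation}
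The last inequality uses $k\gamma\epsilon\le\gamma m\le1$.

Next we count the steps. If $\alpha_i=2$, then $G_i\le4(R_{i-1}-R_i)$ by (\ref{eq:drop}). Otherwise $F_i'(\alpha_i)=0$. Since $\varphi''\le\omega$ and $b_i^2\le2\hv^i[l]-b_i$, in that case
\[
G_i=\int_0^{\alpha_i}F_i''\le2\int_{A_{i-1}}^{A_i}\av{\omega(d)\hv[l]}\,dA-(R_{i-1}-R_i).
\]
We sum over $i>i_0$, apply Lemma \ref{lem:corner} to each example, and use (\ref{eq:clock}):
\[
\frac{\gamma\epsilon}4(N-i_0)\le4\rho+2\int_{A_{i_0}}^{A_N}\av{\omega(d)\hv[l]}\,dA
\lesssim\rho+\frac\rho{\gamma a}+\frac{a^2\rho}{m^2k\gamma\epsilon}.
\]
Choose $a=(m^2k\epsilon)^{1/3}$. Then $a\le m\le1/\gamma$, so the right side is at most $3\rho/(\gamma a)$. This gives $N\lesssim i_0+\kappa/(\gamma^2k\epsilon a)$, and the second term is at least $\kappa$.
\end{proof}

\subsection{Tightness}\label{sec:tight}

\paragraph{Matching Lower Bounds} Both upper bounds are attained. We have not tried to optimize the constants.

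\begin{theorem}{\bf(Ada.OLMR, Number of Learners)}\label{thm:lower}
Let $1\le m\le k/2$, $\gamma m\le10^{-5}$, and $\epsilon_0/k\le\epsilon\le\epsilon_0$, where $\epsilon_0:=10^{-7}$. Then
\begin{align*}
\Nall(\epsilon)&\asymp\frac1\gamma\ln\frac1\epsilon+\frac\kappa{(\gamma k\epsilon)^2},\\
\Nstat(\epsilon)&\asymp\frac1\gamma\ln\frac1\epsilon+\frac\kappa{(\gamma k\epsilon)^2}\min\Big\{1,\Big(\frac{k\epsilon}m\Big)^{2/3}\Big\}.
\end{align*}
The lower bounds use only examples with exactly $m$ relevant labels.
\end{theorem}

The complete proof is in Appendices \ref{app:script} and \ref{app:lower}, and we outline it here. As in the drifting games of \citet{drift}, we view margins as particles that the learners move subject to a constraint on the weighted drift. Early on, the many pairs near margin zero supply enough edge for the learners to lift $j\asymp k\epsilon$ irrelevant labels to a height of order $\kappa/j$. These inversions are then repaired at a speed of order $\gamma$, while other examples keep the voting weights small.

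On a stationary run, the other examples contain blocks of tied labels that receive votes in turn. For $j<m$, the blocks have the size $a$ chosen in the proof of Theorem \ref{thm:stat}. On an arbitrary run, the adversary alternates between two environments. In each of them, every second learner earns a negative weight and undoes part of the vote of its predecessor. That learner recovers its edge in the other environment.

\paragraph{Comparison with the Published Bound} \citet[Theorem 5]{jt} state that the asymptotic rank loss is at most $8/\sum_i|\gamma_i|$. Their proof uses $\sum_ja_je^{-\alpha b_j}\le e^{-\alpha\sum_ja_jb_j}$ for a probability vector $(a_j)$, and convexity gives the reverse inequality. The statement needs one more factor.

\begin{corollary}{\bf(Ada.OLMR, Empirical Edges)}
With no weak learning condition, for $T\ge900N^2$,
\[
\mathcal E_T\le\frac{32\max\{1,\sqrt{N/k}\}}{\sum_i|\gamma_i|}+\frac{2\ln N}T.
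\]
For every $k\ge2$ there are runs with $|Y_t|=1$ and arbitrarily large $N$ on which $\mathcal E_T\gtrsim\sqrt{N/k}\big/\sum_i|\gamma_i|$ for all large $T$.
\end{corollary}

\begin{proof}
Let $\theta:=\frac12\min\{1,\sqrt{k/N}\}$. Use (\ref{eq:step}) with $\alpha=\theta\,\mathrm{sign}(G_i)$ and sum over $i$ to get
\[
\frac\theta2\sum_i|\gamma_i|W_{i-1}\le\ln2+\frac{4N\theta^2}k+\frac{9N}{\sqrt T}\le2.
\]
The upper bound follows from (\ref{eq:hedge}). For the lower bound, take $m=j=1$ and $\gamma\le\min\{1/k,10^{-10}\}$ in Lemma \ref{lem:main} below. It gives a run with $N\asymp k/\gamma^2$ and $\liminf_T\mathcal E_T\gtrsim1/k\asymp\sqrt{N/k}/(N\gamma)$. By (\ref{eq:edge}) and $W_i\ge\omega(2N)$, every $\gamma_i$ is eventually at least $\gamma/2$.
\end{proof}

\begin{remark}
The published bound would give $\Nall(\epsilon)\lesssim1/(\gamma\epsilon)$. For $\gamma m\le10^{-5}$, Theorems \ref{thm:all} and \ref{thm:lower} show that
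\[
\sup_{\epsilon\le1/2}\gamma\epsilon\,\Nall(\epsilon)\asymp1+\frac\kappa{k\gamma},
\]
where the lower bound comes from $\epsilon=\epsilon_0$ and $\epsilon=\epsilon_0/k$. So this count is valid for all $\epsilon$ exactly when $k$ is at least of order $\gamma^{-2}\ln\frac1\gamma$.
\end{remark}

\section{CONCLUSION}

We determined how many weak learners Ada.OLMR needs for target losses down to order $1/k$. Irrelevant labels help, because one prediction can spoil only a small fraction of the pairs. Relevant labels help as well, but only on stationary runs, where the exponent of $1/\epsilon$ falls from $2$ to $4/3$.

Some cases are not settled here. Our upper bounds remain valid for $\epsilon\ll1/k$ and for $\gamma m$ close to $1$, but we do not claim that they are tight there. The lower bounds concern Ada.OLMR and not all boosters, and they use predictions that are general distributions. It would be interesting to know whether single-label learners can be equally slow, and whether restricting the weights to $[0,2]$ narrows the gap between $\Nall$ and $\Nstat$.

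\begin{appendices}

\section{FROM BATCH CONSTRUCTIONS TO ONLINE RUNS}\label{app:script}

A \textit{script} is a finite list of examples, each with $m$ relevant labels and $N$ prescribed predictions $\hv^1,\dots,\hv^N$. We require that no $b_i$ vanishes identically. Here $\av\cdot$ averages over the list and the pairs. The weights of the script are defined in order: $\alpha_i$ is the minimizer over $[-2,2]$ of the strongly convex function $F_i(\alpha):=\av{\varphi(d_{i-1}+\alpha b_i)}$.

The \textit{surplus} of step $i$ is
\[
G_i-\gamma W_{i-1}=\av{\omega(d_{i-1})(b_i-\gamma)}.
\]
A positive surplus implies $\alpha_i>0$. A pair is \textit{lost} if $d_i<0$ for all $i\in[N]$, or if $b_i=0$ for all $i\in[N]$.

\begin{lemma}\label{lem:script}
Take one script, or two scripts with the same $N$ and the same number of examples. Suppose that the surpluses at each step have a positive sum, and that at least a fraction $\pi$ of the pairs of each script is lost. Then there is an admissible run with $\liminf_T\mathcal E_T\ge\pi/2$. With one script, the run is stationary.
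\end{lemma}

\begin{proof}
Let each list have $L$ examples, and give every example its own instance $\xv$. The adversary presents the scripts in turn, making $n^2$ passes through the list in the $n$th turn. A single script is simply repeated forever. For now, let each learner give its prescribed prediction. Constants in this proof may depend on the scripts.

We claim that for every $\zeta>0$ there is a $K$ with the following property. If $t$ is large and the current script has been running for $K\sqrt t$ rounds, then $|\alpha^i_t-\alpha_i|\le\zeta$ for all $i$. We use induction on $i$. Put $\eta_t:=1/\sqrt t$ and $e_t:=(\alpha^i_t-\alpha_i)^2$. Projection does not increase distances, so
\[
e_{t+1}\le e_t-2\eta_t\,{f^i_t}'(\alpha^i_t)(\alpha^i_t-\alpha_i)+\eta_t^2.
\]
Consider a pass that starts at time $t$, during which the weights of the earlier learners are within $\zeta'$ of their targets. Over this pass $\alpha^i$ moves by $O(\eta_t)$, and the gradients add up to $LF_i'(\alpha^i_t)+O(\eta_t+\zeta')$. Strong convexity gives $F_i'(\alpha)(\alpha-\alpha_i)\ge c(\alpha-\alpha_i)^2$ on $[-2,2]$. Hence
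\[
e_{t+L}\le(1-2cL\eta_t)e_t+O\big(\eta_t(\eta_t+\zeta')\big).
\]
After $K'\sqrt t$ further rounds, the error is at most $16e^{-cK'}+O(\eta_t+\zeta')$. Taking $\zeta'$ small and $K'$ large proves the claim. In particular, the weights converge when there is one script.

The $n$th turn has $Ln^2$ rounds, while $\sqrt t=O(n^{3/2})$. So the weights are within $\zeta$ of their targets on all but $o(T)$ of the first $T$ rounds, and the scripts receive asymptotically equal shares of time. For small $\zeta$, every expert misorders or ties every lost pair on these rounds. This proves the bound on the loss.

For the same reason, the sum in Definition \ref{def:wlc} for learner $i$, divided by $T$, tends to $-\frac12$ times the mean surplus of step $i$. The limit is negative, so these sums are at most $S-1$ for some finite $S\ge1$. Now modify each learner so that it switches permanently to $\uv^{Y_t}_\gamma$ once its sum exceeds $S-1$. It can do so because $\xv_t$ determines $Y_t$. A round adds at most $1$ to the sum, so the modified learner satisfies Definition \ref{def:wlc} for all weights and costs. Against Ada.OLMR it never switches.
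\end{proof}

\section{COMPLETE PROOF OF THEOREM \ref{thm:lower}}\label{app:lower}

We describe a script by classes of examples with rational masses. We describe a prediction by nonnegative \textit{rates} on the labels, with sum at most $1$. Labels that are not mentioned have rate $0$, and the unused mass is spread uniformly over $[k]$. Thus $b_i$, which we call the \textit{velocity} of a pair, is the difference of two rates.

\begin{lemma}\label{lem:log}
If $\gamma m\le10^{-5}$ and $\epsilon\le\frac14$, then $\Nstat(\epsilon)\gtrsim\frac1\gamma\ln\frac1\epsilon$.
\end{lemma}

\begin{proof}
Fix a rational $p\in(\gamma,2\gamma]$. Independently for each step, an example selects at most one relevant label, each with probability $p$, and gives it rate $1$. By independence $G_i=pW_{i-1}$, so the surplus is positive. A pair is lost if its relevant label is never selected. Lemma \ref{lem:script} gives asymptotic loss at least $\frac12(1-p)^N\ge\frac12e^{-4\gamma N}$.
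\end{proof}

Set $c_0:=10^{-5}$ and $\mu:=10^{-6}$.

\begin{lemma}\label{lem:main}
There is an absolute constant $c>0$ with the following property. Let $1\le m,j\le k/2$ be integers with $\gamma m\le c_0$ and $\gamma j\le c_0^2$. Put $\chi:=\min\{1,(j/m)^{2/3}\}$.
\begin{enumerate}
\item[(a)] If $N\le c\kappa/(\gamma j)^2$, some admissible run has $\liminf_T\mathcal E_T\ge\mu j/(2k)$.
\item[(b)] If $N\le c\chi\kappa/(\gamma j)^2$, the run can be taken stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
We multiply all averages by $k-m$, so that a pair counts $1/m$ times the mass of its example. This changes neither the weights $\alpha_i$ nor the sign of a surplus. The \textit{$\omega$-mass} of a set of pairs is its contribution to $W$.

Scripts are built one step at a time and stopped after $N$ steps. The \textit{clock} is the sum of the weights so far, and step $i$ \textit{starts at} $\alpha_1+\dots+\alpha_{i-1}$. A step with positive surplus advances the clock by an amount in $(0,2]$. Put $M:=\max\{m,j\}$ and
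\[
\sigma:=2\gamma+\frac{c_0}k,\qquad v:=100\gamma,\qquad
\Lambda:=\frac{\ln(e+k\gamma)}\sigma,\qquad\Gamma:=\frac\Lambda{1600\gamma j}.
\]
These parameters satisfy
\begin{equation}\label{eq:facts}
\sigma M\le3c_0,\quad vM\le10^{-3},\quad\Lambda\ge30000M,\quad\Lambda\asymp\kappa,\quad\Gamma\ge60\Lambda,\quad ke^{-\sigma\Gamma}\le j.
\end{equation}
For the last inequality, write $y:=\Gamma/\Lambda\ge60$ and note that $k(e+k\gamma)^{-y}\le\gamma^{-1}e^{1-y}=1600jye^{1-y}$. The first two inequalities ensure that all the rates below sum to at most $1$.

\paragraph{Two Common Classes} The first class, the \textit{reservoir}, has mass at least $\frac12$ and uses rate $\sigma$ on $Y$. The second class has mass $\mu$ and a set $J$ of $j$ irrelevant labels. In steps that start before $\Lambda$, it uses rate $\sigma$ on $Y$ and $1/(2j)$ on $J$. In later steps it uses rate $\sigma+v$ on $Y$ and $\sigma$ on $J$. We call its pairs in $Y\times J$ the \textit{deep pairs}. They form at least a fraction $\mu j/k$ of all pairs. Every other pair in these two classes has velocity at least $\sigma$.

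In steps that start before $\Lambda$, the deep pairs have velocity in $[-\frac1{2j},-\frac1{4j}]$. After these steps their margin lies between $-(\Lambda+2)/(2j)$ and $-\Lambda/(4j)=-4v\Gamma$. From then on their velocity is $v$. So their margin is negative from the first step on, and it is at most $-v\Gamma$ while the clock is in $[\Lambda,3\Gamma]$.

We claim that in every step starting before $2\Gamma$,
\begin{equation}\label{eq:spare}
\text{the two common classes have surplus at least }49\gamma\mu j.
\end{equation}
Before $\Lambda$, their surplus is at least
\[
\frac12\cdot\frac k2(\sigma-\gamma)\,\omega(\sigma\Lambda)-\frac\mu2
=\frac{k\gamma+c_0}{4(1+e+k\gamma)}-\frac\mu2\ge\frac{c_0}{16}-\frac{c_0}{20}\ge49\gamma\mu j.
\]
Afterwards, the deep pairs have $\omega$-mass at least $\mu j/2$ and contribute at least $99\gamma\mu j/2$, and no pair contributes a negative amount. This proves (\ref{eq:spare}).

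We call the remaining examples the \textit{ballast}. Their purpose is to keep the weights small, and they differ between the two parts.

\paragraph{Part (a)} The ballast has two classes, each of mass $\mu$. In steps that start before $\Gamma$, they use the following rates.
\begin{itemize}
\item The first class fixes an irrelevant label $r_0$ and uses rate $\sigma$ on $Y\cup\{r_0\}$.
\item The second class fixes $l_0\in Y$ and a set $B$ of $m$ irrelevant labels. It uses rate $\sigma$ on $\{l_0\}\cup B$ and $2\sigma$ on $Y\setminus\{l_0\}$.
\end{itemize}
Each ballast example has $m$ pairs that stay tied, and its other pairs have velocity at least $\sigma$. The ballast thus has surplus at least $-\gamma\mu$, and the total surplus is positive by (\ref{eq:spare}). When the clock passes $\Gamma$, all pairs that are neither deep nor tied have margin at least $\sigma\Gamma$. By (\ref{eq:facts}), their $\omega$-mass in any class is at most $j$ times the mass of that class.

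Consider now the ballast prediction $\mathbf p$ with rate $1$ on $r_0$ in the first class and rate $\lambda$ on $l_0$ in the second. Let $\psi(\theta)$ be the surrogate loss of the ballast after $\theta\mathbf p$ is added to its current scores. The first class contributes $\mu\varphi(-\theta)$ plus a constant, which has slope $\mu/2$ at $0$. The slope of the second class at $0$ is $-\lambda$ times a number that is at least $\mu/2$. We can therefore choose $\lambda\in(0,1]$ so that $\psi'(0)=0$. For $\theta\in[0,1]$ we have $\psi''(\theta)\ge\mu/6$, and the ballast has $\omega$-mass at most $2\mu(1+j)\le4\mu j$.

From this point on, we replace the rules above by two kinds of steps.

In a \textit{forward step}, the ballast predicts $\mathbf p$ and the common classes use rate $v$ on $Y$. Let $w$ be the $\omega$-mass of the common classes before the step. While the deep pairs are misordered, $\mu j/2\le w\le2j$. The step has $G_i=vw$, and the loss of the common classes has slope in $[-vw,0]$ for $\alpha\ge0$. Since $vw\le200\gamma j<\mu/6$, the weight $\theta$ of the step satisfies
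\begin{equation}\label{eq:theta}
\psi'(\theta)\le vw,\qquad0<\theta\le1200\gamma j/\mu<1.
\end{equation}

In the \textit{backward step} that follows, the ballast uses half the rates of $\mathbf p$, and the common classes use rate $0$. Here $F_i(\alpha)$ equals $\psi(\theta+\alpha/2)$ plus a constant. The weight is thus $-2\theta$, and the margins of the ballast return to their earlier values. By (\ref{eq:theta}), this step has $G_i=-\psi'(\theta)/2\ge-vw/2$.

We use two scripts, which agree until the clock passes $\Gamma$. The first then alternates forward and backward steps. The second begins with a backward step at $\theta=0$, which has $G_i=0$ and weight $0$. It then follows the first script with a delay of one step.

Let $w_n$ be the value of $w$ at the $n$th forward step, so that $e^{-v}w_n\le w_{n+1}\le w_n$. Apart from the initial step, the $n$th backward step of one script coincides with the $n$th or $(n+1)$st forward step of the other. The two values of $G_i$ add up to at least $(e^{-v}-\frac12)vw_n\ge25\gamma w_n$. The two values of $W_{i-1}$ add up to at most $2(w_n+4\mu j)\le18w_n$. The same bounds hold at the initial step with $n=1$. Hence the surpluses always have a positive sum.

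A forward step raises the deep margins by $v\theta$, and they start from at most $-v\Gamma$. By (\ref{eq:theta}), they remain negative throughout if
\[
N<\frac{\mu\Gamma}{1200\gamma j}\asymp\frac\kappa{(\gamma j)^2}.
\]
Lemma \ref{lem:script} now proves (a).

\paragraph{Part (b)} The common classes keep their original rules. If $j\ge m$, let $(a,a',q):=(m,j,1)$. If $j<m$, let $a=a':=\lceil(m^2j)^{1/3}\rceil$ and $q:=\lceil2m/a\rceil$, so that $q\le3m/a$. In both cases $a\le m$, $a'\le M$, and
\begin{equation}\label{eq:sizes}
\frac{aa'}{qm}\le4j,\qquad q\le\frac{3M}j,\qquad\frac{aa'}{qm(a+a')}\ge\frac\chi6.
\end{equation}
Fix $Y_1\subseteq Y$ of size $a$ and $B\subseteq Y^c$ of size $a'$. The ballast consists of groups $g=0,\dots,q-1$, each of mass $\mu/q$. Every example carries an ordering of $Y_1\cup B$, and all orderings are equally frequent within a group.

Put $\Gamma_g:=(1+g/q)\Gamma$. By (\ref{eq:facts}) and (\ref{eq:sizes}), $\gamma(\Gamma_{g+1}-\Gamma_g)\ge6$. In a step that starts at $A$, group $g$ is \textit{approaching} if $A\in[\Gamma_g/2,\Gamma_g)$ and \textit{active} if $A\in[\Gamma_g,\Gamma_{g+1})$. Let $\tau$ be $-\gamma$ if it is approaching, $0$ if it is active, and $\gamma$ otherwise. The group uses the rates
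\[
\sigma\ \text{ on }Y_1,\qquad2\sigma+\frac1{4m}\ \text{ on }Y\setminus Y_1,\qquad\sigma-\tau\ \text{ on }B.
\]
An active example also gives an extra rate of $\frac12$ to one label of $Y_1\cup B$. Call the score that a label has collected in this way its \textit{bonus}. The extra rate goes to the label with the smallest bonus, with ties broken by the ordering of the example. Since weights are at most $2$, any two bonuses in $Y_1\cup B$ differ by at most $1$.

The margin of a pair in $Y_1\times B$ is $o+\beta$, where $\beta\in[-1,1]$ is the difference of the bonuses and $o$ is the sum of $\alpha_i\tau$ over the past steps. While the group is approaching, $\beta=0$ and $o\ge\gamma(\Gamma_g-A)$. While it is active, $|o|\le4\gamma$, because the clock overshoots each threshold by less than $2$.

We check the surplus of a step that starts before $2\Gamma$. Only three kinds of ballast pairs can have velocity below $\gamma$.
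\begin{itemize}
\item \textit{Pairs in $Y_1\times B$ of approaching groups.} They contribute at least
\[
-2\gamma\,\frac{\mu aa'}{qm}\sum_{g:\,\Gamma_g>A}e^{-\gamma(\Gamma_g-A)}\ge-16\gamma\mu j.
\]
\item \textit{Pairs in $Y_1\times B$ of the active group.} Exchanging $l$ and $r$ in the ordering maps $(\beta,b_i)$ to $(-\beta,-b_i)$. Also $\beta b_i\le0$, since the extra rate goes to a smallest bonus. Averaging over the orderings gives
\[
\mathbb E\,\omega(o+\beta)b_i=\tfrac12\,\mathbb E\big[(\omega(o+\beta)-\omega(o-\beta))b_i\big]\ge0.
\]
These pairs therefore contribute at least $-\gamma\mu aa'/(qm)\ge-4\gamma\mu j$.
\item \textit{Pairs in $(Y\setminus Y_1)\times B$ whose irrelevant label gets the extra rate.} These exist only if $j<m$. In that case the mean bonus is at most $(\Gamma/q+2)/(4a)$, so every bonus is at most $\Gamma/(8m)+2$. The margin of such a pair is thus at least $\Gamma/(4m)-\Gamma/(8m)-2$, which is at least $1/(\gamma j)$ by (\ref{eq:facts}). These pairs contribute at least $-\mu e^{-1/(\gamma j)}\ge-\gamma\mu j$.
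\end{itemize}
Together with (\ref{eq:spare}), this shows by induction that every such step has positive surplus.

It remains to show that the clock is slow to reach $2\Gamma$. Consider a step that starts in $[\Gamma,2\Gamma)$. The pairs in $Y_1\times B$ of the active group have margins in $[-3,3]$ for all $\alpha\in[0,2]$, and their mean value of $b_i^2$ is $1/(2(a+a'))$. By (\ref{eq:sizes}), $F_i''\gtrsim\chi$ on $[0,2]$. Since $F_i'(\alpha_i)\le0$, we obtain
\[
F_i(0)-F_i(\alpha_i)\gtrsim\chi\alpha_i^2.
\]
When the clock first passes $\Gamma$, the total surrogate loss is $O(\Lambda)$. Indeed, the deep pairs contribute $O(\Lambda)$. The ballast pairs with $r\in B$ have margins at least $-1$ and contribute $O(M)$. All other pairs contribute at most $ke^{-\sigma\Gamma}\le j$.

Hence the steps that start in $[\Gamma,2\Gamma)$ satisfy $\sum_i\alpha_i^2\lesssim\Lambda/\chi$. To bring the clock to $2\Gamma$, their weights must add up to at least $\Gamma/2$. By the Cauchy--Schwarz inequality, the number of steps this takes is at least of order
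\[
\frac{\chi\Gamma^2}\Lambda\asymp\frac{\chi\kappa}{(\gamma j)^2}.
\]
For small $c$, all $N$ steps therefore start before $2\Gamma$, and the deep pairs are lost. Lemma \ref{lem:script}, applied to this one script, proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bounds follow from Theorems \ref{thm:all} and \ref{thm:stat}. Since $\Nall\ge\Nstat$, Lemma \ref{lem:log} supplies the first term of both lower bounds.

For the second term, let $j:=\lfloor2k\epsilon/\mu\rfloor+1$. The range of $\epsilon$ gives $j\asymp k\epsilon$ and $j\le\lfloor k/4\rfloor+1\le k/2$. We also have $\mu j/(2k)>\epsilon$. If $\gamma j\le c_0^2$, Lemma \ref{lem:main} supplies the second term of both bounds. Otherwise $z:=k\gamma\epsilon\gtrsim1$, and
\[
\frac\kappa{(\gamma k\epsilon)^2}=\frac{\ln(1+z/\epsilon)}{\gamma z^2}\le\frac{z+\ln(1/\epsilon)}{\gamma z^2}\lesssim\frac1\gamma\ln\frac1\epsilon,
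\]
so the first term already accounts for it.
\end{proof}

\end{appendices}
\end{document}
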